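\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks
\begin{document}

\title{A Finite Test for the Solvability of Irregular Stochastic LQ Control Near the Terminal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
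\maketitle

\begin{abstract}
We study linear quadratic (LQ) control of It\^o systems with state- and control-dependent noise, positive semi-definite weights, and coefficients that are constant or polynomial in time. No regularity or rank hypothesis is made. We prove that, near the terminal time $T$, the value matrix, the subspace of initial states admitting an optimal control, and an optimal gain all have asymptotic expansions in a fractional power of $T-t$. We deduce that solvability for all initial states and all initial times near $T$ is equivalent to a finite Boolean combination of polynomial inequalities in the data, which an algorithm can produce. For constant coefficients, the same test decides solvability on all horizons if the state weight is positive definite, or if the terminal weight is positive definite or zero.

A test of the same kind decides whether every initial pair can be steered to $Mx(T)=0$ with finite energy. Examples show that neither test can be replaced by rank conditions, and that no such solvability test exists in general for a prescribed horizon.
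\end{abstract}

\section{Introduction}

When the control weight of an LQ problem is singular, an optimal control need not exist, and the first task is to recognize from the data whether it does. For deterministic time-invariant systems this question led to the geometric theory of singular control \cite{HS,WKS}, in which existence is read off from subspaces and algebraic Riccati equations \cite{FN}.

For systems with multiplicative noise, the known answers involve solving differential equations. The generalized Riccati equation of \cite{RMZ} applies under a range condition. In \cite{SLY,WSY}, existence of an open-loop optimal control is characterized by the boundedness of the optimal controls of a family of perturbed problems. The recent paper \cite{ZYM} represents the value of a degenerate problem by a Riccati equation with an additional measure, whether or not a minimizer exists.

Our starting point is the work of Zhang and Xu \cite{ZX17,ZX20}. They explain irregularity by a change of the terminal weight from $H$ to $H+P_1$: the controller has to minimize the changed cost and also to enforce $P_1x(T)=0$. For stochastic systems, \cite{ZX20} proves that this is sufficient for solvability under some additional matrix identities. It leaves open how to tell whether a suitable $P_1$ exists and whether the constraint can be met with finite energy. The latter is a problem of partial null controllability. For constant coefficients and the full constraint $x(T)=0$, L\"u and Wang \cite{LW}, extending \cite{Gor}, have recently obtained a rank criterion. Terminal subspace constraints are treated by singular Riccati equations in \cite{AKPP}, for states without diffusion.

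In this paper both questions are reduced to finite algebra, for positive semi-definite weights and coefficients polynomial in time. The main result (Theorem \ref{th:test}) is that solvability near $T$ is equivalent to a computable finite combination of polynomial inequalities in the data. When the test is passed, $P_1$ is a semialgebraic function of the data. Theorem \ref{th:steer} gives the corresponding test for an arbitrary constraint $Mx(T)=0$. Corollary \ref{cor:all} extends the solvability test to all horizons in three constant-coefficient cases. To our knowledge, no finite test was known for either problem in this generality. In contrast with \cite{FN,LW}, inequalities cannot be avoided: one three-dimensional problem is solvable exactly when its state weight $q$ satisfies $q=0$ or $q>3/4$.

The main work is to show that the relevant solutions of stochastic Riccati equations with a singular endpoint cannot oscillate and have fractional power expansions (Theorems \ref{th:core} and \ref{th:value}). Once this is known, the decision method for transseries of Aschenbrenner, van den Dries and van der Hoeven \cite{ADH,ADH2} becomes applicable. We also use the realization of transseries by real functions \cite{AD}. Our proof adapts several older ideas: lattices attached to singular differential equations \cite{GL}, facial reduction in convex programming \cite{BW}, the ultrametric argument of \cite{PR}, and the Newton polygon argument for exponents in \cite{GS}.

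Section II states the problem and shows what a test has to detect. Section III solves an auxiliary problem with a singular endpoint. Section IV derives the tests, and Section V concludes. The algebraic lemmas are proved in the Appendix.

Throughout, a prime denotes transposition, $|\cdot|$ the Euclidean norm of a vector or matrix, and $M^\dagger$ the Moore--Penrose inverse. We write $Y[x]=x'Yx$, use a dot for $d/dt$, and put $s=T-t$. ``Near $T$'' means on some interval $[t_1,T)$.

\section{Irregular stochastic LQ control}

Let $w=(w_1,\dots,w_d)$ be a standard Brownian motion. The state $x\in\RR^n$ and the control $u\in\RR^m$ obey
\begin{equation}\label{sys}
dx=(Ax+Bu)\,dt+\sum_{j=1}^d(\bar A_jx+\bar B_ju)\,dw_j,\qquad x(t_0)=x_0,
\end{equation}
and the cost is
\begin{equation}\label{cost}
J(t_0,x_0;u)=E\int_{t_0}^T\big(Q[x]+R[u]\big)dt+E\,H[x(T)].
\end{equation}
A control is admissible if it is progressively measurable for the filtration generated by the increments of $w$ after $t_0$, and $E\int_{t_0}^T|u|^2dt<\infty$.

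\begin{assumption}\label{as}
The matrices $A,B,\bar A_j,\bar B_j,Q,R$ are deterministic polynomials in time, and $Q(t)\ge0$, $R(t)\ge0$, $H\ge0$.
\end{assumption}

\begin{problem}\label{pb}
Given $(t_0,x_0)$, minimize \eqref{cost} over the admissible controls.
\end{problem}

We call Problem \ref{pb} \emph{solvable near $T$} if, for some $t_1<T$, the minimum is attained for all $t_0\in[t_1,T)$ and all $x_0$. The \emph{data} are the entries of $H$ and the coefficients of the other matrices as polynomials in $s$. A \emph{finite test} is a finite Boolean combination of polynomial inequalities in the data, with integer coefficients, that an algorithm produces from the dimensions and a bound on the degrees.

\subsection{What has to be decided?}

For a symmetric matrix $P$ put
\[
\Upsilon=R+\sum_j\bar B_j'P\bar B_j,\qquad \Gamma=B'P+\sum_j\bar B_j'P\bar A_j .
\]
The Riccati equation and its regularity condition are
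\begin{equation}\label{gre}
\dot P+A'P+PA+\sum_j\bar A_j'P\bar A_j+Q-\Gamma'\Upsilon^\dagger\Gamma=0,\qquad (I-\Upsilon\Upsilon^\dagger)\Gamma=0 .
\end{equation}
The method of \cite{ZX20} requires a solution of \eqref{gre} with an unknown terminal value $H+P_1$, together with an admissible control that minimizes the changed cost and achieves $P_1x(T)=0$. The rank of $\Upsilon$ may drop at $T$. Thus \eqref{gre} may be singular at the very point where its boundary value is sought.

\subsection{Why is a rank test not enough?}

\begin{example}\label{ex1}
Let $q\ge0$ and
\[
dx_1=u\,dt,\quad dx_2=u\,dw,\quad dx_3=x_2\,dt,\qquad J=E\int_{t_0}^Tqx_1^2\,dt+Ex_3(T)^2 .
\]
Define $\lambda\ge0$ by $\lambda(\lambda+1)=q$, and put $P[x]=(x_3+sx_2)^2+\lambda sx_1^2$. It\^o's formula gives
\[
J=P(t_0)[x_0]+E\int_{t_0}^T(su+\lambda x_1)^2dt .
\]
The last integral has infimum zero: use $u=-\lambda x_1/s$ until $s=\delta$, then use $u=0$, and let $\delta\to0$. It vanishes only if $x_1=cs^\lambda$ and $u=-c\lambda s^{\lambda-1}$. Hence the minimum is attained for all $x_0$ exactly when $\lambda=0$ or $\lambda>1/2$, that is,
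\[
q=0\quad\text{or}\quad q>3/4 .
\]
A finite Boolean combination of rank conditions on matrices polynomial in $q$ defines a finite or cofinite set, so it cannot express this condition. Note that \eqref{gre} holds with $P_1=0$ for every $q$.
\end{example}

The next example explains why the general test has to be local in time.

\begin{example}\label{ex2}
Let $T-t_0=1$, $a>0$, $b>1$ and
\[
dx_1=u\,dt,\quad dx_2=u\,dw,\quad dx_3=ax_3\,dt+u\,dw,\qquad J=E\big[x_1(T)^2+(x_3(T)-bx_2(T))^2\big].
\]
Up to a term independent of $u$, the cost is $Ex_1(T)^2+E\int(e^{as}-b)^2u^2dt$. If $e^a<b$, it is uniformly convex and has a minimizer. Otherwise $e^{as}-b$ has a zero in $(0,1]$. Controls concentrated near this zero bring $x_1$ to $0$ at arbitrarily small cost, and the infimum is not attained when $x_1(t_0)\ne0$. So the condition on this horizon is $e^a<b$, which is not semialgebraic.
\end{example}

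\section{Optimal control with a singular endpoint}

\subsection{Preliminaries on series and germs}

Let $K$ be the field of formal series $f=\sum_\alpha f_\alpha s^\alpha$ with real coefficients and a well-ordered set of real exponents. Let $v(f)$ be the least exponent, with $v(0)=\infty$, and call $f$ positive if its leading coefficient is positive. We write $f=O(g)$ if $v(f)\ge v(g)$, and $f=o(g)$ if $v(f)>v(g)$. For matrices, $v$ is the minimum over the entries. A set is \emph{bounded} if its norms are bounded by an element of $K$.

The field $K$ is real closed. Hence first-order algebraic statements valid over $\RR$ are valid over $K$ (Tarski's principle \cite{BCR}). It is also spherically complete: every chain of balls $\{f:v(f-g)\ge\alpha\}$ has a common point. Put $\dot f=-df/ds$ and $\partial f=s\dot f$, so that $\partial s^\alpha=-\alpha s^\alpha$. We shall often use
\begin{equation}\label{rules}
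f=O(s^\alpha)\ \Rightarrow\ \partial f+\alpha f=o(s^\alpha),\qquad
f=o(1)\ \Rightarrow\ f=O(s^\eta)\ \text{for some real }\eta>0 .
\end{equation}
In particular $\partial f=O(f)$, and $\partial f=o(1)$ whenever $f=O(1)$.

Let $\TT$ be the ordered valued differential field of logarithmic-exponential transseries in an infinite variable $X$ \cite[Appendix A]{ADH}. It contains $K$, with $s=1/X$ and $\dot f=X^2\,df/dX$. We need two results about it.
\begin{itemize}
\item[(T1)] As an ordered differential field, $\TT$ is isomorphic over $\RR$ to a field of germs at $+\infty$ of real analytic functions, ordered by eventual sign \cite{AD}.
\item[(T2)] The first-order theory of $\TT$ is decidable. In each of its models, a definable set of tuples of constants is semialgebraic over the field of constants. It has a model whose constants are the real algebraic numbers. The elements of $\TT$ that satisfy a nontrivial algebraic differential equation over $\RR$ form an elementary substructure $\TT^{\rm da}$ \cite[Chapters 14 and 16]{ADH}.
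\end{itemize}

Fix an isomorphism as in (T1), translated so that $X$ goes to the identity germ, and substitute $X=1/(T-t)$. \emph{From now on each element of $\TT$ is also regarded as a real function of $t$ near $T$.} Any finite list of identities, matrix inequalities and rank conditions over $\TT$ then holds pointwise near $T$, and conversely. A subspace $\cV\subset\TT^n$ gives real subspaces $\cV(t)$ by evaluating a basis.

Let $\cP$ consist of the elements of $K\cap\TT^{\rm da}$ whose exponents are all rational. It is a real closed differential field containing $\RR(s)$.

\begin{lemma}\label{lem:puiseux}
Every element of $\cP$ is a Puiseux series, that is, a formal Laurent series in $s^{1/k}$ for some integer $k\ge1$.
\end{lemma}

Since (T1) preserves order and derivatives, this series is an asymptotic expansion of the corresponding function and may be differentiated termwise. Convergence is not claimed.

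\begin{lemma}\label{lem:test}
Consider a finite system of equations, matrix inequalities and $o(1)$ conditions whose entries are integer polynomials in $s$, $1/s$, real parameters, unknowns and their derivatives. The parameters for which it has a solution in $\TT$ are described by a Boolean combination of integer polynomial inequalities, computable from the system.
\end{lemma}

Both lemmas are proved in Appendix A. The second is a form of \cite[Corollaries 3 and 4]{ADH2}.

\subsection{Preliminaries on systems and matrix inequalities}

A \emph{system} is a $K$-linear space $\cZ$ of triples $z=(x,a,c)\in K^n\times K^n\times K^{n\times d}$, which represent state, drift and diffusion. A \emph{weight} is a positive definite quadratic form $W$ on $\cZ$. Both may have poles at $T$.

A \emph{trajectory} is a progressively measurable process $z$, square integrable on compact subintervals of some $[t_0,T)$, such that
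\[
dx=a\,dt+c\,dw,\qquad z(t)\in\cZ(t)\quad\text{a.e.}
\]
Here we allow the whole Brownian past and square integrable random initial states, so that trajectories can be restricted to later times. With $\tau=-\log s$, the \emph{cost} of a trajectory is $E\int_{t_0}^TW(z)\,d\tau$.

For a symmetric $Y$ over $K$, define quadratic forms on $\cZ$ by
\[
\cL Y(z)=s\big(2x'Ya+\tr c'Yc\big),\qquad \cD Y(z)=(\partial Y)[x]+\cL Y(z).
\]
In inequalities on $\cZ$, a matrix $Y$ stands for the form $z\mapsto Y[x]$. It\^o's formula reads
\begin{equation}\label{ito}
\frac{d}{d\tau}E\,Y[x]=E\,\cD Y(z).
\end{equation}
A change of coordinates $S\in GL_n(K)$ maps $z$ to $(Sx,\dot Sx+Sa,Sc)$. It preserves $\cD$, though not $\cL$.

\begin{lemma}\label{lem:coord}
Let $\cY$ be a set of positive semi-definite matrices over $K$ that is closed under addition and contains a positive definite matrix. There are coordinates $x=(\xi,\zeta)$, where either block may be absent, such that:
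\begin{enumerate}
\item $Y_{\xi\xi}=O(1)$ for all $Y\in\cY$;
\item for all real $\epsilon>0$ and $k$, some $Y\in\cY$ satisfies $Y[x]\ge s^\epsilon|\xi|^2+s^{-k}|\zeta|^2$.
\end{enumerate}
\end{lemma}

Given coordinates $(\xi,\zeta)$, let $\cZ_\zeta$ be the system obtained by keeping only the $\zeta$-components of $x,a,c$. Put
\[
\cU(\cZ,W)=\{Y\ge0:\ \cD Y+N(Y+W)\ge0\text{ on }\cZ\text{ for some real }N>0\}.
\]
We call $\cZ$ \emph{obstructed} if this set is unbounded. This does not depend on $W$. Indeed, if $W\le gW_1$, then $\partial g=O(g)$ gives $g^{-1}\cU(\cZ,W)\subset\cU(\cZ,W_1)$.

\begin{lemma}\label{lem:obs}
\begin{enumerate}
\item Suppose that $\cU(\cZ,W)$ has an unbounded subset on which $|Y_{\xi\xi}|+|Y_{\xi\zeta}|\le g|Y|^{1/2}$, with $g\in K$ fixed. Then $\cZ_\zeta$ is obstructed.
\item If $\cZ$ is obstructed, there are a nonzero $Y\ge0$ and a real $N$ such that $\cD Y+NY\ge0$ on $\cZ$.
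\end{enumerate}
\end{lemma}

Suppose now that the state map $z\mapsto x$ is onto $K^n$. For $Y\ge0$, the form $\cL Y+W$ is positive definite on the kernel of this map. Hence
\[
\cR(Y)[x]=\min\{\cL Y(z)+W(z):\ z\in\cZ\text{ has state }x\}
\]
defines a symmetric matrix $\cR(Y)$, and the minimizer is linear in $x$.

\begin{lemma}\label{lem:are}
Let the state map be onto.
\begin{enumerate}
\item Let $F(Y)=\cR(Y)-\gamma Y+G$, with $\gamma\ge0$ and $G$ symmetric. If $Y_-\ge0$, $F(Y_-)\ge0$, and the set $\{Y\ge Y_-:F(Y)\ge0\}$ is bounded, then this set contains a zero of $F$.
\item Let $\gamma>0$, $P>0$ and $G=\gamma P-\cR(P)>0$. If $(1-\delta)G\le\tilde G\le(1+\delta)G$ with $0\le\delta<1$, then $\gamma\tilde P-\cR(\tilde P)=\tilde G$ has exactly one solution $\tilde P>0$, and $(1-\delta)P\le\tilde P\le(1+\delta)P$.
\end{enumerate}
\end{lemma}

Lemmas \ref{lem:coord}--\ref{lem:are} are proved in Appendices B--D.

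\subsection{Solution to the problem with a singular endpoint}

A \emph{policy} consists of a subspace $\cV\subset K^n$, a linear map $\sigma:\cV\to\cZ$ of the form $\sigma x=(x,a,c)$, and a quadratic form $\Pi\ge0$ on $\cV$, such that
\begin{equation}\label{policy}
\dot\ell x+\ell a=0,\qquad \ell c=0,\qquad (\cD\Pi+W)(\sigma x)\le0
\end{equation}
for all $x\in\cV$ and all rows $\ell$ annihilating $\cV$. The first two conditions make $\cD\Pi(\sigma x)$ independent of how $\Pi$ is extended to $K^n$. They also say that, in a basis of $\cV$, the relation $z=\sigma x$ is a linear stochastic differential equation. By \eqref{ito}, its solution from $x_0\in\cV(t_0)$ costs at most $\Pi(t_0)[x_0]$ for $t_0$ near $T$. The same definition and conclusion apply over $\TT$.

\begin{theorem}\label{th:core}
For every system $\cZ$ and weight $W$ over $K$ there is a policy $(\cV,\sigma,\Pi)$ over $K$ with the following properties, for all $t_0$ near $T$. A trajectory of finite cost starts at $x_0\in\RR^n$ if and only if $x_0\in\cV(t_0)$. The least cost is then $\Pi(t_0)[x_0]$, and it is attained by $z=\sigma x$. If $\cZ$ and $W$ are defined over $\cP$, so is this policy.
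\end{theorem}

\emph{Proof.} We prove existence by induction on $n$, the case $n=0$ being trivial. Let $\cY$ be the set of $Y\ge0$ over $K$ such that
\begin{itemize}
\item[(a)] $\cD Y+CW\ge\gamma Y$ on $\cZ$ for some real $C,\gamma>0$;
\item[(b)] $E\,Y[x(t)]\to0$ as $t\to T$ along every trajectory of finite cost.
\end{itemize}
This set is closed under addition. If $W\ge s^k|z|^2$, then $s^kI\in\cY$. Indeed, $\pm\cD(s^kI)\le CW$ for a real $C$, which gives (a). Moreover $s^kE|x|^2$ and its $\tau$-derivative are both integrable along a trajectory of finite cost, which gives (b). Choose coordinates for $\cY$ by Lemma \ref{lem:coord}.

\emph{Step 1: reduction when the block $\zeta$ is present.} In this case $\cY$ is an unbounded subset of $\cU(\cZ,W)$. Since $Y\ge0$ and $Y_{\xi\xi}=O(1)$, we have $Y_{\xi\zeta}=O(|Y|^{1/2})$ on $\cY$. The two parts of Lemma \ref{lem:obs} give a nonzero form $\bar Y\ge0$ in $\zeta$ alone and a real $N$ with $\cD(s^{-N}\bar Y)\ge0$ on $\cZ$. This inequality holds pointwise on some $[t_1,T)$.

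Along a trajectory of finite cost, $s^{-N}E\bar Y[\zeta]$ is therefore nonnegative and nondecreasing after $t_1$. It tends to zero, because $s^{-N}\bar Y$ is dominated by a member of $\cY$. So it vanishes. Thus there is a nonzero row $\ell$ such that $\ell x=0$ after $t_1$ on every trajectory of finite cost.

Take $\ell x$ as the last coordinate. Its drift and diffusion must vanish too. Hence, near $T$, the trajectories of finite cost are those of the $(n-1)$-dimensional system obtained by requiring the last rows of $x,a,c$ to be zero. The induction hypothesis applies to this system.

In Steps 2--5 the block $\zeta$ is absent. Thus every member of $\cY$ is $O(1)$, and for each real $\epsilon>0$ some $Y_\epsilon\in\cY$ satisfies $Y_\epsilon\ge s^\epsilon I$.

\emph{Step 2: a uniform lower bound.} We claim that, for some real $\mu>0$, there is a $Y$ with
\begin{equation}\label{low}
\mu I\le Y\le I,\qquad \cL Y+W\ge\mu|x|^2\ \text{ on }\cZ .
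\end{equation}
First let $\mu\in K$ be positive and $o(1)$, and suppose that \eqref{low} has no solution. Strict separation of a compact convex set from the positive semi-definite cone, transferred by Tarski's principle, gives finitely many $z_i=(x_i,a_i,c_i)\in\cZ$ with
\begin{equation}\label{sep}
\sum_i(\cL Y+W)(z_i)<\mu\sum_i|x_i|^2\qquad\text{whenever }\mu I\le Y\le I .
\end{equation}
The $x_i$ are not all zero, since the left side would then be nonnegative. Scale them so that $\Sigma=\sum_ix_ix_i'$ has trace one. By \eqref{rules}, both $\mu$ and $\partial\Sigma$ are $O(s^\eta)$ for some real $\eta>0$.

Fix $0<\epsilon<\eta$, and let $Y$ be a small positive real multiple of $Y_\epsilon$. Then $\mu I\le Y\le I$ and $\cD Y+W\ge\gamma Y$ with a real $\gamma>0$. The element $y=\tr(Y\Sigma)$ has a leading term $y_0s^\alpha$ with $y_0>0$ and $0\le\alpha\le\epsilon$. From \eqref{sep},
\[
\mu>\tr\big((\gamma Y-\partial Y)\Sigma\big)=\gamma y-\partial y+\tr(Y\partial\Sigma)=(\gamma+\alpha)y_0s^\alpha+o(s^\alpha).
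\]
This is impossible because $\alpha<\eta$.

So \eqref{low} is solvable for every positive $\mu=o(1)$. The set of $\mu$ for which it is solvable is semialgebraic, hence a finite union of points and intervals of $K$. The positive $o(1)$ elements have no supremum in $K$, so this set contains an element larger than all of them. Decreasing that element to a real number proves the claim.

Let $Y_-$ solve \eqref{low} for this real $\mu$. As $\partial Y_-=o(1)$,
\begin{equation}\label{strict}
\cD Y_-+W\ge\tfrac\mu2|x|^2\ge\tfrac\mu2Y_- .
\end{equation}
Along a trajectory of finite cost put $\psi=E\,Y_-[x]$. Property (b) of $Y_{\mu/2}$ gives $s^{\mu/2}\psi\to0$, while \eqref{strict} gives $\frac d{d\tau}(s^{\mu/2}\psi)\ge-s^{\mu/2}EW$. Integration yields $\psi(t)\le E\int_t^TW\,d\tau\to0$. Therefore $Y_-\in\cY$. Using \eqref{strict} once more, every trajectory of finite cost satisfies
\begin{equation}\label{decay}
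E|x(t)|^2\to0,\qquad E\int^T|x|^2d\tau<\infty .
\end{equation}

\emph{Step 3: an algebraic Riccati solution.} We show that every $Y\ge0$ with $\cL Y+W\ge0$ on $\cZ$ is $O(1)$. Otherwise $Y^0=s^\beta Y$ has $v(Y^0)=0$ for some $\beta>0$. By \eqref{rules} there is a real $\eta>0$ with
\[
\cD Y^0\ge-s^\eta(W+|x|^2).
\]
Along a trajectory of finite cost, \eqref{decay} now gives
\[
E\,Y^0[x(t)]\le s^\eta E\int_t^T(W+|x|^2)\,d\tau .
\]
So $Y^1=s^{-\eta}Y^0$ satisfies (b), and $\cD Y^1\ge\eta Y^1-W-|x|^2$. Together with \eqref{strict} this shows $Y^1+(4/\mu)Y_-\in\cY$. This matrix is not $O(1)$, a contradiction.

It follows that the state map is onto. Indeed, if a unit row $\ell$ annihilated its image, then $Y=s^{-1}\ell'\ell$ would satisfy $\cL Y\ge0$. We may now apply Lemma \ref{lem:are}(1) with $F=\cR$. It gives $P_0$ with
\[
\cR(P_0)=0,\qquad P_0\ge\mu I,\qquad P_0=O(1).
\]

\emph{Step 4: a differential Riccati solution.} Let $\mathcal B$ be the set of symmetric matrices $G=P_0+o(1)$. By Lemma \ref{lem:are}(2), each $G\in\mathcal B$ determines a unique $P_G>0$ with $P_G-\cR(P_G)=G$, and
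\[
P_G=P_0+o(1),\qquad v(P_G-P_{\tilde G})\ge v(G-\tilde G)\quad(G,\tilde G\in\mathcal B).
\]
Define the residual
\[
\Delta(G)=\partial P_G+\cR(P_G)=\partial P_G+P_G-G .
\]
Then $\Delta(G)=o(1)$ and
\begin{equation}\label{lip}
v\big(\Delta(G)-\Delta(\tilde G)\big)\ge v(G-\tilde G).
\end{equation}

A nonzero residual can be improved. Write $P=P_G$ and $\alpha=v(\Delta(G))>0$. The matrices $\alpha P-\cR(P)$ and $\alpha P+\partial P$ both equal $\alpha P_0+o(1)$, and they differ by $\Delta(G)$. Lemma \ref{lem:are}(2) with $\gamma=\alpha$ gives $h=O(s^\alpha)$ such that $\cR(P+h)=\alpha h-\partial P$. For $\tilde G=P+h-\cR(P+h)$ we obtain, using \eqref{rules},
\begin{equation}\label{improve}
\tilde G-G=\Delta(G)+(1-\alpha)h=O(s^\alpha),\qquad \Delta(\tilde G)=\partial h+\alpha h=o(s^\alpha).
\end{equation}

Suppose that $\Delta$ has no zero, and consider the balls $B_G=\{\tilde G:v(\tilde G-G)\ge v(\Delta(G))\}\subset\mathcal B$. By \eqref{lip}, $\tilde G\in B_G$ implies $B_{\tilde G}\subset B_G$. By spherical completeness, every chain of these balls therefore contains another such ball in its intersection. Zorn's lemma gives a minimal ball, which contradicts \eqref{improve}. Hence there is $\Pi=P_0+o(1)$ with $\partial\Pi+\cR(\Pi)=0$.

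\emph{Step 5: verification.} Let $\sigma x$ be the minimizer defining $\cR(\Pi)[x]$. Then $\cD\Pi+W\ge0$ on $\cZ$, with equality at $\sigma x$. So $(K^n,\sigma,\Pi)$ is a policy. By \eqref{ito} and \eqref{decay}, no trajectory from $x_0$ costs less than $\Pi(t_0)[x_0]$. This completes the induction.

\emph{Step 6: rational exponents.} By what has been proved, our policy is \emph{best}: every policy $(\cV_1,\sigma_1,\Pi_1)$ over $\TT$ has $\cV_1$ contained in the $\TT$-span of $\cV$, and $\Pi\le\Pi_1$ on $\cV_1$. A best policy is unique, over $K$ as well as over $\TT$. This is clear for $\cV$ and $\Pi$. For $\sigma$ it follows because the strictly convex cost has only one minimizing trajectory from each $(t_0,x_0)$.

Represent the policy by matrices, using the orthogonal projector onto $\cV$ and extending $\sigma$ and $\Pi$ by zero on $\cV^\perp$. Let $\cZ$ and $W$ be defined over $\cP$. Being best is a first-order property with parameters in $\TT^{\rm da}$, so by (T2) the entries of these matrices lie in $\TT^{\rm da}$.

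Given an irrational $\beta$, take a $\mathbb Q$-linear $\varphi:\RR\to\RR$ with $\varphi(1)=0$ and $\varphi(\beta)=1$. The termwise map $s^\alpha\mapsto e^{\varphi(\alpha)}s^\alpha$ is an automorphism of the ordered differential field $K$ that fixes $\cP$. It therefore fixes the best policy, so $s^\beta$ occurs in no entry. Hence the entries lie in $\cP$. \eop

\section{Solution to irregular stochastic LQ control}

For a gain $\Theta$ write
\[
\cA_\Theta(Y)=\dot Y+(A+B\Theta)'Y+Y(A+B\Theta)+\sum_j(\bar A_j+\bar B_j\Theta)'Y(\bar A_j+\bar B_j\Theta).
\]

\subsection{The terminal constraint}

We first absorb a terminal cost and a terminal constraint into a singular running weight.

\begin{lemma}\label{lem:term}
Let the coefficients of \eqref{sys} be $O(1)$ matrices over $\cP$. Let $\mathcal C$ be a subspace of $\cP^{n+m}$, and let $\omega$ be a quadratic form over $\cP$ lying between two positive real multiples of $|x|^2+|u|^2$. Let $G\ge0$ and $M$ be real matrices. Consider the minimization of
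\[
E\int_{t_0}^T\omega(x,u)\,dt+E\,G[x(T)]
\]
over admissible controls with $(x,u)\in\mathcal C(t)$ a.e.\ and $Mx(T)=0$ a.s.

There are $\cV$, $S$ and $\Theta$ over $\cP$ such that, for $t_0$ near $T$, the constraints can be met exactly when $x_0\in\cV(t_0)$. The minimum is then $S(t_0)[x_0]$, attained by $u=\Theta x$. If $\cV$ is the whole space, then $(x,\Theta x)\in\mathcal C$ for all $x$, and some $\Pi$ over $\cP$ satisfies
\begin{equation}\label{lyap}
\Pi\ge0,\qquad \cA_\Theta(\Pi)+\Theta'\Theta+s^{-2}M'M\le0 .
\end{equation}
\end{lemma}

\emph{Proof.} Let $z=(x,a,c)$ consist of the state, drift and diffusion in \eqref{sys}. For real $\epsilon,\kappa>0$ put
\[
Y_0=G+\epsilon s^{-1}M'M-\kappa sI,\qquad \tilde\omega=\omega+s^{-1}\cD Y_0(z).
\]
We have $\dot Y_0=\epsilon s^{-2}M'M+\kappa I$ and
\[
2\epsilon s^{-1}(Mx)'Ma\ge-\tfrac\epsilon2s^{-2}|Mx|^2-2\epsilon|Ma|^2 .
\]
Choose $\epsilon$ so that $2\epsilon|Ma|^2\le\omega/4$, and $\kappa$ so that $2x'Ga\ge-\omega/4-\kappa|x|^2$. Near $T$ we also have $\kappa s(2x'a+|c|^2)\le\omega/4$. Hence
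\begin{equation}\label{coer}
\tilde\omega\ge\tfrac14\omega+\tfrac\epsilon2s^{-2}|Mx|^2 .
\end{equation}

If $E\int\tilde\omega\,dt<\infty$, then $u$ is admissible, and $Mx(T)=0$ by mean-square continuity. Conversely, let $u$ be admissible with $Mx(T)=0$. Then $Mx(t)$ is the conditional expectation at time $t$ of $-\int_t^TMa$, so $s^{-1}E|Mx(t)|^2\to0$. It\^o's formula gives
\[
E\int_{t_0}^T\tilde\omega\,dt=E\int_{t_0}^T\omega\,dt+E\,G[x(T)]-Y_0(t_0)[x_0].
\]

Let $\cZ$ be the $K$-span of the image of $\mathcal C$ under $(x,u)\mapsto z$. Let $W(z)$ be the minimum of $s\tilde\omega$ over the preimages of $z$. The minimizing preimage is linear in $z$, and $W$ is a weight by \eqref{coer}. Theorem \ref{th:core} now gives $\cV$, $S$ and $\Theta$. The resulting feedback process is adapted to the increments of $w$ after $t_0$. Finally, \eqref{lyap} follows from \eqref{policy} and \eqref{coer} after multiplication by a real constant. \eop

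\begin{theorem}\label{th:steer}
Let the coefficients of \eqref{sys} be polynomial in time, and let $M$ be a real matrix. The following are equivalent.
\begin{enumerate}
\item For every $t_0<T$ and every $x_0$, some admissible control achieves $Mx(T)=0$ a.s.
\item Condition \eqref{lyap} has a solution $(\Theta,\Pi)$ in formal Puiseux series.
\item Condition \eqref{lyap} has a solution over $\TT$.
\end{enumerate}
These conditions are decided by a finite test, with the entries of $M$ included in the data.
\end{theorem}

\emph{Proof.} Apply Lemma \ref{lem:term} with $\mathcal C$ the whole space, $\omega=|x|^2+|u|^2$ and $G=0$. With Lemma \ref{lem:puiseux}, this shows that 1) implies 2). Clearly 2) implies 3).

Assume 3). Then \eqref{lyap} holds pointwise on some $[t_1,T)$, and we may take $t_1\ge t_0$. Use $u=0$ until $t_1$ and $u=\Theta x$ afterwards. It\^o's formula gives
\[
E\int_{t_1}^T\big(|u|^2+s^{-2}|Mx|^2\big)dt\le E\,\Pi(t_1)[x(t_1)]<\infty,
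\]
which proves 1). The last assertion follows from Lemma \ref{lem:test}. \eop

For constant coefficients and $M=I$, condition 1) is a rank condition by \cite{LW}. For general $M$ it is not.

\begin{example}\label{ex3}
Let $\lambda>0$ and
\begin{gather*}
dx_1=0,\qquad dx_2=x_1\,dw,\qquad dx_3=u_1\,dt,\qquad dx_4=u_2\,dt,\\
dx_5=x_4\,dt+(u_1+x_2)\,dw,\qquad dx_6=x_5\,dt+\lambda x_3\,dw .
\end{gather*}
We claim that $x_6(T)=0$ can be achieved from every initial state exactly when $\lambda>1/2$. Put $y=x_6+sx_5+s^2x_4/2$ and $e=\lambda x_3+s(u_1+x_2)$. Then $y(T)=x_6(T)$ and $dy=\frac12s^2u_2\,dt+e\,dw$.

If $\lambda>1/2$, take $u_1=-\lambda x_3/s-x_2$. Then $e=0$ and $d(s^{-\lambda}x_3)=-s^{-\lambda}x_2\,dt$. Hence $(Ex_3^2)^{1/2}\le C(s^\lambda+s|\log s|)$ near $T$, so $u_1$ is admissible. A constant $u_2$ gives $y(T)=0$.

For the converse we use the following fact. Suppose that $d\chi=s^\beta f\,dt+g\,dw$, where $\beta\ge0$, $f\in L^2$, and $\chi(t)\to0$ in mean square. Taking conditional expectations gives $s^{-2\beta-1}E\chi^2\to0$. The drift of $s^{-2\beta-1}\chi^2$ is at least $s^{-2\beta-1}g^2-f^2$. Hence $s^{-\beta-1/2}g\in L^2$.

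Now let $\lambda\le1/2$ and $x_6(T)=0$. The fact applied to $y$ gives $f=s^{-5/2}e\in L^2$. Then $x_3/s\in L^2$, so $x_3(T)=0$ and $s^{-1}Ex_3^2\to0$. Therefore $\chi=s^{-\lambda}x_3-s^{1-\lambda}x_2/(1-\lambda)$ tends to zero in mean square, and
\[
d\chi=s^{3/2-\lambda}f\,dt-\frac{s^{1-\lambda}}{1-\lambda}\,x_1\,dw .
\]
The fact now gives $x_1/s\in L^2$, which fails when $x_1(t_0)\ne0$.
\end{example}

\subsection{The value and the solvability test}

\begin{theorem}\label{th:value}
Under Assumption \ref{as} there are matrices $P\ge0$ and $\Theta$, and a subspace $\cV$, all over $\cP$, such that for $t_0$ near $T$:
\begin{enumerate}
\item $\inf_uJ(t_0,x_0;u)=P(t_0)[x_0]$ for all $x_0$;
\item the infimum is attained if and only if $x_0\in\cV(t_0)$, and then $u=\Theta x$ is optimal;
\item $P_1=\lim_{t\uparrow T}P(t)-H$ exists, $P_1\le0$, and every optimal control achieves $P_1x(T)=0$.
\end{enumerate}
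In particular, $P$, $\Theta$ and the projector onto $\cV$ have Puiseux asymptotic expansions at $T$.
\end{theorem}

\emph{Proof.} We first identify the value by duality. Write $J=\|\Phi x_0+\Psi u\|^2$, where
\[
\Phi x_0+\Psi u=\big(Q^{1/2}x,\ R^{1/2}u,\ H^{1/2}x(T)\big)
\]
lies in the product of the corresponding $L^2$ spaces. The square roots are $O(1)$ matrices over the real closed field $\cP$. By orthogonal projection,
\begin{equation}\label{dual}
\inf_uJ=\max_{h\in\ker\Psi^*}\big(2\langle h,\Phi x_0\rangle-\|h\|^2\big).
\end{equation}
For $h=(\nu_1,\nu_2,\eta)$, let $(p,q)$ solve the backward equation
\[
dp=a\,dt+\sum_jq_j\,dw_j,\qquad a=-A'p-\sum_j\bar A_j'q_j-Q^{1/2}\nu_1,\qquad p(T)=H^{1/2}\eta .
\]
It\^o's formula for $p'x$ shows that $\langle h,\Phi x_0\rangle=p(t_0)'x_0$, and that $h\in\ker\Psi^*$ if and only if
\begin{equation}\label{dcon}
B'p+\sum_j\bar B_j'q_j+R^{1/2}\nu_2=0 .
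\end{equation}
Regard $p$ as a forward state with control $(q,\nu)$. Then \eqref{dual} equals $\max_{p_0}(2p_0'x_0-V^*(p_0))$, where $V^*(p_0)$ is the infimum of
\[
E\int_{t_0}^T|\nu|^2dt+E\,H^\dagger[p(T)]
\]
subject to $p(t_0)=p_0$, \eqref{dcon} and $(I-HH^\dagger)p(T)=0$.

Choose a real $\delta>0$ with $G=H^\dagger-\delta HH^\dagger\ge0$, and put $\phi=\delta(1-\kappa s)$. By It\^o's formula for $\phi|p|^2$, the last cost equals
\[
\phi(t_0)|p_0|^2+E\int_{t_0}^T\Big(|\nu|^2+\delta\kappa|p|^2+\phi\,(2p'a+|q|^2)\Big)dt+E\,G[p(T)].
\]
For a large real $\kappa$ and $s\le1/(2\kappa)$, the integrand lies between positive real multiples of $|p|^2+|q|^2+|\nu|^2$. Lemma \ref{lem:term} applies. Thus $V^*$ is a positive definite form $S^*$ on a subspace and is $+\infty$ elsewhere, with the form and the subspace defined over $\cP$. If the columns of $U$ are a basis of that subspace, 1) holds with $P=U(U'S^*U)^{-1}U'$. If the subspace is zero, $P=0$.

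The control $u=0$ shows that $P\le H+o(1)$. Hence $P_1$ exists and $P_1\le0$. Define
\[
\rho(x,u)=\Big(\dot P+A'P+PA+\sum_j\bar A_j'P\bar A_j+Q\Big)[x]+2u'\Gamma x+\Upsilon[u].
\]
Apply the dynamic programming inequality \cite{YZ} to a constant control on $[t,t+\epsilon]$, divide by $\epsilon$ and let $\epsilon\to0$. This gives $\rho\ge0$. It\^o's formula and monotone convergence then give, for every admissible $u$,
\begin{equation}\label{square}
J(t_0,x_0;u)=P(t_0)[x_0]+E\int_{t_0}^T\rho(x,u)\,dt-E\,P_1[x(T)].
\end{equation}
So $u$ is optimal exactly when $(x,u)\in\ker\rho$ a.e.\ and $P_1x(T)=0$. This proves 3). Lemma \ref{lem:term} with $\mathcal C=\ker\rho$, $M=P_1$, $\omega=|x|^2+|u|^2$ and $G=0$ proves 2). \eop

We can now state the main result. Consider the following conditions on symmetric $P,P_1,\Pi$ and a gain $\Theta$:
\begin{align}
&\cA_\Theta(P)+Q+\Theta'R\Theta=0,\qquad \Upsilon\Theta+\Gamma=0,\qquad P\ge0,\label{c1}\\
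&P=H+P_1+o(1),\qquad \dot P_1=0,\qquad P_1\le0,\label{c2}\\
&\cA_\Theta(\Pi)+\Theta'\Theta+s^{-2}P_1^2\le0,\qquad \Pi\ge0 .\label{c3}
\end{align}
Eliminating $\Theta$ from the equations in \eqref{c1} gives \eqref{gre}.

\begin{theorem}\label{th:test}
Under Assumption \ref{as} the following are equivalent.
\begin{enumerate}
\item Problem \ref{pb} is solvable near $T$.
\item Conditions \eqref{c1}--\eqref{c3} have a solution in formal Puiseux series.
\item Conditions \eqref{c1}--\eqref{c3} have a solution over $\TT$.
\end{enumerate}
These conditions are decided by a finite test. In particular, solvability near $T$ is algorithmically decidable for rational data. On the set of data passing the test, $P_1$ is unique and is a semialgebraic function of the data.
\end{theorem}

\emph{Proof.} Assume 1). Then $\cV$ in Theorem \ref{th:value} is the whole space. Lemma \ref{lem:term} gives \eqref{c3} and $(x,\Theta x)\in\ker\rho$ for all $x$. The latter gives \eqref{c1}, and \eqref{c2} holds by Theorem \ref{th:value}. So 2) follows from Lemma \ref{lem:puiseux}. Clearly 2) implies 3).

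Assume 3), and regard the solution as functions near $T$. By \eqref{c1}, $\rho(x,u)=\Upsilon[u-\Theta x]\ge0$. Together with \eqref{c2}, this gives \eqref{square} for the present $P$. As in the proof of Theorem \ref{th:steer}, \eqref{c3} implies that $u=\Theta x$ is admissible and achieves $P_1x(T)=0$. It is therefore optimal, which proves 1). This also shows that $P$ is the value matrix, so $P_1$ is unique.

Lemma \ref{lem:test} turns 3) into a finite test. Applied with the entries of $P_1$ as additional parameters, it describes the graph of $P_1$. \eop

\begin{remark}
In Example \ref{ex1} with $\lambda>1/2$, a solution of \eqref{c3} is $\Pi[x]=\lambda^2x_1^2/((2\lambda-1)s)$. The threshold $q=3/4$ is the point where this series changes sign.

Fractional exponents do occur. For the same system with cost $E\int(x_1^2+x_3^2)\,dt$, the term in $x_3$ contributes $E\int\frac13s^3u^2dt$ and a constant. The entry $p=P_{11}$ then satisfies $dp/ds=1-3p^2/s^3$ and $0\le p\le s$. Comparing leading terms gives $p\sim s^{3/2}/\sqrt3$.
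\end{remark}

By Example \ref{ex2}, the test cannot cover all horizons in general. It does so in the following cases.

\begin{corollary}\label{cor:all}
Let Assumption \ref{as} hold with constant coefficients, and suppose that $Q>0$, or $H>0$, or $H=0$. Then Problem \ref{pb} is solvable for all horizons and all initial states if and only if the test of Theorem \ref{th:test} is passed.
\end{corollary}

\emph{Proof.} Only sufficiency needs proof. Let $P_s=\mathcal S_s(H)$ be the value matrix for the horizon $s$. Dynamic programming gives $\mathcal S_{s+r}=\mathcal S_s\circ\mathcal S_r$. Moreover, $H_1\le CH_2$ with $C\ge1$ implies $\mathcal S_s(H_1)\le C\mathcal S_s(H_2)$.

We first show that $\ker P_s$ is constant for small $s>0$. If $H=0$, then $P_{s+r}\ge P_s$. If $H>0$, then $P_r\le CH$ for some $C\ge1$, and so $P_{s+r}\le CP_s$. In both cases the kernels are nested, and their dimension is constant for small $s$ by Theorem \ref{th:value}. If $Q>0$ and $P_sx_0=0$, then $E\int|x|^2dt\to0$ along a minimizing sequence. Given $r>0$, we can choose elapsed times at most $\min(r,s)$ at which $E|x|^2\to0$. Switching the controls off at these times shows that $P_rx_0=0$.

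Let $\mathcal M$ be the set of positive semi-definite matrices with this kernel. It is open in its linear span $\mathcal E$. For a small $s_1>0$, continuity gives $C\ge1$ with $P_s\le CP_r$ for all $r,s\in[s_1,2s_1]$. By the semigroup property, the same holds whenever $r,s\ge s_1$ and $|r-s|\le s_1$. Hence $P_s$ stays in a compact subset of $\mathcal M$ while $s$ ranges over a bounded part of $[s_1,\infty)$.

On $\mathcal M$ the kernel of $\Upsilon$ is fixed, so $\Upsilon^\dagger$ is analytic. By Theorem \ref{th:test}, $P_s$ satisfies \eqref{gre} for small $s$. Project the Riccati vector field onto $\mathcal E$, and continue this solution as a maximal solution $\tilde P_s$ in $\mathcal M$. By analyticity, $\tilde P_s$ still satisfies both equations in \eqref{gre}. Thus \eqref{square} holds with $\tilde P$, and the feedback $-\Upsilon^\dagger\Gamma x$ for $s>s_1$, followed by $\Theta x$, is optimal. In particular $\tilde P_s=P_s$. The compactness just proved shows that the continuation exists for all $s$. \eop

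\section{Conclusions}

For positive semi-definite weights and polynomial coefficients, the solvability of irregular stochastic LQ control near the terminal time is decided by finitely many polynomial inequalities. The same is true of the attainability of a linear terminal constraint from all initial pairs. Both results rest on the fractional power expansion of the optimal policy at a singular endpoint. The algorithm that produces the tests uses a general decision procedure, and we give no complexity bound. Indefinite weights are not covered.

\appendices

\section{Proofs of Lemmas \ref{lem:puiseux} and \ref{lem:test}}

\emph{Proof of Lemma \ref{lem:puiseux}.} Suppose that $f\in\cP$ is not a Puiseux series, and let $\alpha_0<\alpha_1<\cdots$ be its first exponents. They have no common denominator, since otherwise they would tend to infinity and exhaust the exponents of $f$. Let $f^{[k]}$ be the sum of the first $k$ terms and $h_k=f^{[k]}-f$, so that $v(h_k)=\alpha_k$.

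Take a nonzero polynomial $F$ in $y,\partial y,\dots,\partial^ry$ over $\RR[s]$ with $F(f)=0$. Expand $F(f+y)=\sum_jF_j(y)$ into homogeneous parts. Let $\beta_j$ be the least value of $v$ on the coefficients of $F_j$, so $\beta_0=\infty$. Since $\alpha_k$ increases strictly, for large $k$ the minimum of $\beta_j+j\alpha_k$ is attained at a single index $j=e\ge1$, independent of $k$.

Choose a monomial of $F_e$ whose coefficient has value $\beta_e$. Differentiate $F$ partially with respect to $e-1$ of its factors. This gives a polynomial $G$ over $\RR[s]$ with $G(f+y)=\sum_jG_j(y)$. The coefficients of $G_j$ have values at least $\beta_{j+e-1}$, and this bound is attained for $j=1$.

For $j\ne1$ and large $k$ we thus have $v(G_j(h_k))>\beta_e+\alpha_k$. The coefficient of $s^{\beta_e+\alpha_k}$ in $G_1(h_k)$ is the leading coefficient of $h_k$ times a fixed nonzero polynomial in $\alpha_k$. Hence $v(G(f^{[k]}))=\beta_e+\alpha_k$ for all large $k$.

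All exponents of $G(f^{[k]})$ lie in the group generated by $1,\alpha_0,\dots,\alpha_{k-1}$, and $\beta_e$ is rational. By induction, all $\alpha_k$ lie in one finitely generated subgroup of $\mathbb Q$. This is a contradiction. \eop

\emph{Proof of Lemma \ref{lem:test}.} The elements of $\TT$ with derivative $1$ are $X+r$, $r\in\RR$, and translation is an automorphism of $\TT$. We may therefore quantify over $X$. Solvability of the system is then expressed by a first-order formula whose only free variables are the parameters.

Consider the model in (T2) with real algebraic constants. There the formula defines, on the constants, a semialgebraic set. Since real algebraic numbers are definable, Tarski's elimination describes this set by integer polynomial inequalities. The equivalence of the two descriptions is a first-order sentence, so it holds in $\TT$. To compute such a description, enumerate all candidates and decide each equivalence by (T2). \eop

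\section{Proof of Lemma \ref{lem:coord}}

Let $\Lambda$ be the set of rows $\ell$ such that $\ell'\ell\le Y$ for some $Y\in\cY$. It is closed under addition and under multiplication by $O(1)$ scalars, and it spans all rows. Hence
\[
\|\ell\|=\inf\{e^{-\alpha}:\ s^{-\alpha}\ell\in\Lambda\}
\]
is an ultrametric seminorm with $\|f\ell\|=e^{-v(f)}\|\ell\|$.

A finite-dimensional ultrametric normed space over a spherically complete field has an orthogonal basis \cite[Section 2.4.4]{BGR}. Apply this to the quotient by the kernel of the seminorm, and rescale by real powers of $s$. We obtain a basis $\ell_1,\dots,\ell_n$ and an index $r$ with
\[
\Big\|\sum_if_i\ell_i\Big\|=\max_{i\le r}e^{-v(f_i)},
\]
where the maximum is zero if $r=0$. Put $\xi=(\ell_ix)_{i\le r}$ and $\zeta=(\ell_ix)_{i>r}$.

Each $Y\in\cY$ is a sum of matrices $\ell'\ell$ with $\ell\in\Lambda$, and these rows have $\|\ell\|\le1$. This proves 1). The rows $s^{\epsilon/2}\ell_i$ for $i\le r$, and $s^{-k/2}\ell_i$ for $i>r$, lie in $\Lambda$. Adding the corresponding members of $\cY$ proves 2). \eop

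\section{Proof of Lemma \ref{lem:obs}}

Below, real constants depending on $Y$ are absorbed into a factor $1/s$.

1) We may assume $|Y|\ge1$ on the given subset. Fix a linear right inverse of the projection $\cZ\to\cZ_\zeta$. The difference between $Y$ and the form $Y_{\zeta\zeta}[\zeta]$ is $O(g|Y|^{1/2})$, and so is its image under $\partial$. Evaluate $\cD Y+N(Y+W)\ge0$ on the lift of $\bar z\in\cZ_\zeta$. This gives
\[
(\cD Y_{\zeta\zeta}+NY_{\zeta\zeta})(\bar z)\ge-h|Y|^{1/2}|\bar z|^2,
\]
with a positive $h\in K$ independent of $Y$. Since $\partial f=O(f)$ for every $f\in K$, the matrices $Y_{\zeta\zeta}/(h|Y|^{1/2})$ belong to $\cU(\cZ_\zeta,|\cdot|^2)$. Their norms are at least $(|Y|^{1/2}-2g)/h$, so they form an unbounded set.

2) We use induction on $n$. A system with $n=0$ is not obstructed. It suffices to find an obstructed $\cZ_\zeta$ of smaller dimension, since the required form for $\cZ_\zeta$ pulls back to $\cZ$. Write $\cU=\cU(\cZ,W)$. There are three cases.

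\emph{The state map is not onto.} If $\ell\ne0$ annihilates its image, then $Y=\ell'\ell$ satisfies $\cD Y=s|\ell c|^2\ge0$.

\emph{The state map is onto, and $z_b=(0,b,0)\in\cZ$ for some $b\ne0$.} Choose coordinates with $b=e_1$, and fix $z_i\in\cZ$ with state $e_i$. For $Y\in\cU$ with $|Y|\ge1$, the form $\pi=\cD Y+N(Y+W)$ is positive semi-definite. Moreover,
\[
\pi(z_b)=NW(z_b),\qquad \pi(z_i)\le h|Y|,\qquad \pi(z_i,z_b)=s\,e_i'Yb+NW(z_i,z_b),
\]
with $h$ fixed. The Cauchy--Schwarz inequality gives $|Yb|\le g|Y|^{1/2}$ with $g$ fixed. Part 1) applies, with $\xi$ the first coordinate.

\emph{The state map is onto, and there is no such $b$.} The set $\cU$ is closed under addition and contains $s^kI$ for large $k$. Apply Lemma \ref{lem:coord} to it. If the block $\xi$ is present, then $Y_{\xi\xi}=O(1)$ and $Y_{\xi\zeta}=O(|Y|^{1/2})$, so part 1) applies again.

Otherwise $\cU$ contains matrices above any given multiple of $I$. Since $z\mapsto(x,c)$ is injective on $\cZ$, there is $g>0$ with $|a|^2+W\le g(|x|^2+|c|^2)$. Young's inequality gives
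\[
\cD I=s(2x'a+|c|^2)\ge\frac s{2g}W-s(2g+1)|x|^2 .
\]
With $f=2g/s$, it follows that $\cD(fI)\ge W-h|x|^2$ for some positive $h\in K$. Take $Y\in\cU$ with $Y\ge hI$, and let $N$ be its constant. Then $Y^*=Y+NfI$ is positive definite and
\[
\cD Y^*\ge-NY-Nh|x|^2\ge-2NY^* .
\]
This proves 2). \eop

\section{Proof of Lemma \ref{lem:are}}

No derivative occurs in the lemma. Treating $s$ as a positive parameter, we may work over $\RR$ by Tarski's principle.

1) The map $F$ is smooth near the positive semi-definite cone. Its derivative at $Y$ in the direction $D$ is the form $x\mapsto\cL D(z)-\gamma D[x]$, where $z$ is the minimizer defining $\cR(Y)[x]$. This derivative has the form $D\mapsto L'D+DL+\sum_jL_j'DL_j$.

Solve $dY/dr=F(Y)$ with $Y(0)=Y_-$. Then $F(Y(r))$ satisfies a linear Lyapunov equation, and so it stays positive semi-definite. Thus $Y(r)$ increases and remains in the given set, which is compact. It therefore exists for all $r\ge0$ and converges to a zero of $F$.

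2) Put $F(Y)=\cR(Y)-\gamma Y+\tilde G$. As $W\ge0$, we have $\cR((1-\delta)P)\ge(1-\delta)\cR(P)$. Hence $F((1-\delta)P)\ge0$.

Let $Y\ge0$ and $F(Y)\ge0$. Take the least $\lambda$ with $Y\le\lambda P$, and $x\ne0$ with $Yx=\lambda Px$. For the minimizer $z$ defining $\cR(P)[x]$ we have $\cL Y(z)\le\lambda\cL P(z)$. If $\lambda>1+\delta$, it follows that $\cR(Y)[x]\le\lambda\cR(P)[x]$, and then
\[
F(Y)[x]\le\tilde G[x]-\lambda G[x]<0 .
\]
This contradiction shows that $Y\le(1+\delta)P$.

Part 1) now gives a solution with the stated bounds. Applying the upper bound with $\delta=0$ to two positive definite solutions, in both orders, gives uniqueness. \eop

\begin{thebibliography}{99}

\bibitem{AKPP} J. Ackermann, T. Kruse, P. Petrov, A. Popier, Matrix Riccati BSDEs with singular terminal condition and stochastic LQ control with linear terminal constraint, arXiv:2601.03747.

\bibitem{RMZ} M. Ait Rami, J. B. Moore, X. Y. Zhou, Indefinite stochastic linear quadratic control and generalized differential Riccati equation, \emph{SIAM J. Control Optim.}, 40(4): 1296--1311, 2001.

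\bibitem{AD} M. Aschenbrenner, L. van den Dries, Analytic Hardy fields, arXiv:2311.07352.

\bibitem{ADH} M. Aschenbrenner, L. van den Dries, J. van der Hoeven, \emph{Asymptotic Differential Algebra and Model Theory of Transseries}, Annals of Mathematics Studies 195, Princeton University Press, 2017.

\bibitem{ADH2} M. Aschenbrenner, L. van den Dries, J. van der Hoeven, The theory of maximal Hardy fields, arXiv:2408.05232.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BW} J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, \emph{J. Math. Anal. Appl.}, 83: 495--530, 1981.

\bibitem{BGR} S. Bosch, U. G\"untzer, R. Remmert, \emph{Non-Archimedean Analysis}, Springer, 1984.

\bibitem{FN} A. Ferrante, L. Ntogramatzidis, Continuous-time singular linear-quadratic control: necessary and sufficient conditions for the existence of regular solutions, arXiv:1404.1667.

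\bibitem{GL} R. G\'erard, A. H. M. Levelt, Invariants mesurant l'irr\'egularit\'e en un point singulier des syst\`emes d'\'equations diff\'erentielles lin\'eaires, \emph{Ann. Inst. Fourier}, 23(1): 157--195, 1973.

\bibitem{Gor} D. Goreac, A Kalman-type condition for stochastic approximate controllability, \emph{C. R. Math. Acad. Sci. Paris}, 346: 183--188, 2008.

\bibitem{GS} D. Yu. Grigoriev, M. F. Singer, Solving ordinary differential equations in terms of series with real exponents, \emph{Trans. Amer. Math. Soc.}, 327: 329--351, 1991.

\bibitem{HS} M. L. J. Hautus, L. M. Silverman, System structure and singular control, \emph{Linear Algebra Appl.}, 50: 369--402, 1983.

\bibitem{LW} Q. L\"u, Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

\bibitem{PR} S. Priess-Crampe, P. Ribenboim, Fixed points, combs and generalized power series, \emph{Abh. Math. Sem. Univ. Hamburg}, 63: 227--244, 1993.

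\bibitem{SLY} J. Sun, X. Li, J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.}, 54(5): 2274--2308, 2016.

\bibitem{WSY} H. Wang, J. Sun, J. Yong, Weak closed-loop solvability of stochastic linear-quadratic optimal control problems, arXiv:1806.05215.

\bibitem{WKS} J. C. Willems, A. Kitap\c{c}i, L. M. Silverman, Singular optimal control: a geometric approach, \emph{SIAM J. Control Optim.}, 24(2): 323--337, 1986.

\bibitem{YZ} J. Yong, X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\bibitem{ZYM} F. Zhang, Z. Yang, Q. Meng, Degenerate stochastic linear-quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.

\bibitem{ZX17} H. Zhang, J. Xu, On irregular linear quadratic control: stochastic case, arXiv:1712.08866.

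\bibitem{ZX20} H. Zhang, J. Xu, The difference and unity of irregular LQ control and standard LQ control and its solution, arXiv:2001.07001.

\end{thebibliography}
\end{document}
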